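# Sensitivity and Chaos in a Stable High-order Tuner for General Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The High-order Tuner (HT) of Moreu and Annaswamy has a Lyapunov function for time-varying smooth convex losses with a common minimizer. For linear regression, the same function keeps any two runs of the tuner close to each other. We ask whether this second property also extends to general convex losses, and show that it fails for every admissible choice of gains, however small. We determine the worst-case separation of two runs, and the amount of strong convexity that restores contraction, both up to absolute constants. We then show that a periodic sequence of strongly convex losses can make the HT follow an arbitrary smooth flow, including one with a strange attractor. Two alternating losses suffice, except at the filter gain β = 1/2, where three are needed.

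## I. Introduction

A parameter tuner is called stable when its estimate stays near the true parameter. Applications often need more: two copies that receive the same data, and start close together, should remain close. In control this is incremental stability, and its exponential form gives a unique steady response to periodic data. In machine learning it underlies generalization bounds [1]. Normalized gradient descent has this property for all smooth convex losses.

High-order tuners go back to Morse [2]. A discrete-time HT with an extra gradient step was introduced in [3] for linear regression with time-varying regressors, and studied further in [4], [5]. In that setting the difference of two runs is again a run, so the two notions of stability coincide. Moreu and Annaswamy [6] extended Lyapunov stability to general smooth convex losses, where the notions no longer coincide. To our knowledge, the incremental stability of their algorithm has not been examined.

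The closest result is due to Attia and Koren [7]. They showed that Nesterov's method, with momentum tending to one, is exponentially sensitive to its initial condition. A √T separation is known for gradient descent on nonsmooth losses [8]. Heavy-ball cycles [9], [10] and chaos on periodic problems [11] are known for large step sizes. In contrast, single-gradient momentum methods with suitably small steps have stability bounds on smooth convex losses [12]. Composed gradient evaluations are also known to lose structure: one extragradient step can expand distances for a cocoercive operator [13], and iterated gradient fields need not be conservative [14].

Here the losses are smooth and convex, the momentum is fixed, and the learning gain may be arbitrarily small. We find the sharp law for the separation of two runs (Theorem 1) and the threshold of strong convexity for contraction (Theorem 2). We then show that the HT can reproduce any smooth flow in a trapping ball (Theorem 3). All three results hold at the gains certified in [6]. None contradicts the theorems of that paper, which concern the distance to a common minimizer.

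Section II states the problem. Section III treats smooth losses and Section IV strongly convex ones. Section V identifies the step of the algorithm that is responsible.

## II. Preliminaries

### A. Definitions

We write $|\cdot|$ for the Euclidean norm and identify $\mathbb C$ with $\mathbb R^2$, with the real inner product. A function is $l$-smooth if its gradient is $l$-Lipschitz. For a convex 1-smooth $f$,

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge|\nabla f(x)-\nabla f(y)|^2. \tag{1}$$

Hence a gradient step of size at most 2 is nonexpansive. We use the interpolation theorem of [15] in the following form.

**Lemma 1.** *Suppose finitely many triples $(p_i,g_i,\varphi_i)$ satisfy*
$$\varphi_i\ge\varphi_j+\langle g_j,p_i-p_j\rangle+|g_i-g_j|^2\quad\text{for all }i,j.$$
*Then some convex ½-smooth $\Gamma$ has $\nabla\Gamma(p_i)=g_i$, and all its gradients lie in the convex hull $\mathcal C$ of the $g_i$.*

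*Proof.* The function $\psi(g)=\max_i\{\langle g,p_i\rangle-\varphi_i+|g-g_i|^2\}$ is 2-strongly convex. So $\Gamma(p)=\max_{g\in\mathcal C}\{\langle g,p\rangle-\psi(g)\}$ is convex and ½-smooth, and its gradient is the maximizer. At $p_j$ the objective is at most $\varphi_j-|g-g_j|^2$, and by hypothesis it equals $\varphi_j$ at $g=g_j$. ∎

### B. Problem Statement

Put $q=1-\beta$ and $\alpha=\gamma\beta$. Algorithm 2 of [6] is

$$\theta_{k+1}=q\big(\theta_k-\alpha\nabla f_k(\theta_k)\big)+\beta\vartheta_k,\qquad \vartheta_{k+1}=\vartheta_k-\gamma\nabla f_k(\theta_{k+1}), \tag{2}$$

where $f_k=L_k/(1+H_k)$ and $H_k$ bounds the curvature of the loss $L_k$. Accordingly, a *loss* below is a convex 1-smooth function $f_k$ on $\mathbb R^N$.

Our examples are $l$-smooth with $l<1$, so they arise from $L_k=f_k/(1-l)$ and $H_k=l/(1-l)$. If $H_k$ is read as the largest eigenvalue of the local Hessian, append one decoupled coordinate with curvature $l$ to $f_k$.

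Throughout we assume

$$0<\beta<1,\qquad 0<\gamma\le\beta/4. \tag{3}$$

This contains the ranges of [6, Theorems 2 and 3]. It implies $\gamma\le1/4$, $q\gamma\le1/16$ and $q\alpha\le\gamma/4$. We set

$$\lambda=q^2\gamma^3.$$

A *run* is a solution of (2), and it starts *at rest* if $\theta_0=\vartheta_0$. For two runs with the same losses, let $x_k=\theta_k-\theta_k'$ and $v_k=\vartheta_k-\vartheta_k'$. Then

$$x_{k+1}=q(x_k-\alpha a_k)+\beta v_k,\qquad v_{k+1}=v_k-\gamma b_k, \tag{4}$$

where $a_k=\nabla f_k(\theta_k)-\nabla f_k(\theta_k')$ and $b_k=\nabla f_k(\theta_{k+1})-\nabla f_k(\theta_{k+1}')$. The question is how large $x_k$ can become.

## III. Smooth Loss Functions

### A. Quadratic and Scalar Losses

For quadratic losses, (4) is the HT applied to their homogeneous parts. With the gains of [6, Theorem 2], that theorem shows that $|v_k|^2+|x_k-v_k|^2$ is nonincreasing.

For $N=1$, the case simulated in [6], the ratios $a_k/x_k$ and $b_k/x_{k+1}$ lie in $[0,1]$. If $0\le x_k\le2v_k$, then
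$$0\le x_{k+1}\le(2-\beta)v_k,\qquad (1-\beta/2)v_k\le v_{k+1}\le v_k.$$
So the condition propagates, and runs from rest never exceed their initial separation.

### B. General Smooth Convex Losses

Fix $T\ge1$, $G>0$ and $0<\delta\le R$. Let $S$ be the supremum of $|\theta_T-\theta_T'|$ over

- all $G$-Lipschitz losses with a common minimizer $\theta^*$, and
- all pairs of runs from rest that start within $\delta$ of each other and within $R$ of $\theta^*$.

Define

$$\mathcal B(c)=\min\Big\{\delta e^{c\lambda T},\ \ \delta+c\,\gamma G\sqrt{\lambda T},\ \ \delta+c\,q\gamma^2R\Big\}.$$

**Theorem 1.** *In every dimension, $S\le\mathcal B(56)$. There is an absolute constant $c>0$ such that $S\ge c\,\mathcal B(c)$ whenever $N\ge4$.*

Thus a perturbation can grow exponentially, then like $\sqrt T$, and finally reach order $q\gamma^2R$, however small $\delta$ is.

#### 1) Upper bound

We reweight the Lyapunov function of [6].

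**Lemma 2.** *For any two runs, let $e_k=x_k-v_k$ and $W_k=|v_k|^2+\frac{4\gamma}{\beta}|e_k|^2$. Then*

$$W_{k+1}-W_k\le-\gamma\langle b_k,x_{k+1}\rangle-\gamma|e_k|^2+28\lambda|a_k-b_k|^2. \tag{5}$$

*Proof.* Drop the index $k$, and write $y=x_{k+1}$ and $D=q\gamma(a-b)$. By (4),
$$y-v=qe-q\alpha b-\beta D,\qquad e_{k+1}=qe+\beta\big[\tfrac\gamma\beta(1-q\beta)b-D\big].$$
The first identity gives
$$|v_{k+1}|^2-|v|^2\le\gamma\big\{-2\langle b,y\rangle+2|b||e|+2|b||D|+\tfrac14|b|^2\big\}.$$
The second, with convexity of $|\cdot|^2$, gives
$$\tfrac{4\gamma}\beta\big(|e_{k+1}|^2-|e|^2\big)\le\gamma\big\{-4|e|^2+\tfrac14|b|^2+2|b||D|+4|D|^2\big\}.$$
Add these. Then use $2|b||e|\le\frac13|b|^2+3|e|^2$, $4|b||D|\le\frac16|b|^2+24|D|^2$, and $|b|^2\le\langle b,y\rangle$ from (1). ∎

*Proof of the upper bound in Theorem 1.* Since $|x_{k+1}|\le q|x_k|+\beta|v_k|$, both $|x_k|^2$ and $|x_{k+1}|^2$ are at most $\overline W_k=\max_{j\le k}W_j$. Hence $|a_k-b_k|^2\le4\overline W_k$, and (5) gives $\overline W_{k+1}\le(1+112\lambda)\overline W_k$. This proves the first bound.

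For a single run, write $n_k=\theta_k-\vartheta_k$, $g_k=\nabla f_k(\theta_k)$, $g_k^+=\nabla f_k(\theta_{k+1})$ and $s_k=\theta_k-\theta_{k+1}$. Then

$$n_{k+1}=qn_k-q\alpha g_k+\gamma g_k^+,\qquad s_k=\beta n_k+q\alpha g_k. \tag{6}$$

For two runs, $|a_k-b_k|\le|s_k|+|s_k'|$. Therefore

$$|x_T|^2\le\delta^2+28\lambda\sum_{k<T}\big(|s_k|+|s_k'|\big)^2. \tag{7}$$

For $G$-Lipschitz losses, (6) gives $\beta|n_k|\le\frac54\gamma G$ and $|s_k|\le\frac32\gamma G$. So (7) yields $|x_T|\le\delta+16\gamma G\sqrt{\lambda T}$.

For the third bound, let $\|\cdot\|$ be the $\ell_2$ norm over $k<T$. By (6) and Young's convolution inequality,
$$\|s\|\le\gamma\|g^+\|+2q\alpha\|g\|\le\tfrac32\gamma\|g^+\|+\tfrac18\|s\|,$$
so $\|s\|\le2\gamma\|g^+\|$. Applying (5) to this run and the constant run at $\theta^*$ gives $\gamma\|g^+\|^2\le R^2+28\lambda\|s\|^2$. As $\gamma\lambda\le1/4096$, we obtain $\|s\|^2\le5\gamma R^2$. Now (7) yields $|x_T|\le\delta+24q\gamma^2R$. ∎

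#### 2) Lower bound

Only the term $a_k-b_k$ in (5) can cause growth. The next lemma shows that a shared motion of the two runs makes $a_k$ and $b_k$ almost independent.

**Lemma 3.** *Let $0\le\mu\le1/10$ and $\nu\ge0$. Suppose any two of the real numbers $0,\epsilon,\epsilon'$ are at least $10\nu$ apart. Let $x,y,a,b\in\mathbb C$, and suppose $\hat a=a-\mu x$ and $\hat b=b-\mu y$ satisfy*

$$\langle\hat a,x\rangle\ge2|\hat a|^2,\qquad\langle\hat b,y\rangle\ge2|\hat b|^2,\qquad|\hat a|,\,|\hat b|,\,|x-y|\le\nu. \tag{8}$$

*Then some $\mu$-strongly convex, $(\frac12+\mu)$-smooth $\Gamma$ on $\mathbb R\times\mathbb C$ has*
$$\nabla\Gamma(0,0)=0,\quad\nabla\Gamma(\epsilon,\pm x)=(\epsilon/4,\pm a),\quad\nabla\Gamma(\epsilon',\pm y)=(\epsilon'/4,\pm b).$$
*If $\mu=0$, all its gradients lie in the convex hull of these five.*

*Proof.* Put $h=\frac14-\mu$. Assign the value $ht^2/2$ to each of the five points $(t,z)$, together with the gradients $0$, $(h\epsilon,\pm\hat a)$ and $(h\epsilon',\pm\hat b)$. We check the hypothesis of Lemma 1.

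For the two mirror pairs, it reduces to the first two inequalities of (8). For any other pair, the first coordinate leaves a slack of $(\frac1{16}-\mu^2)(t_i-t_j)^2\ge5\nu^2$. The second coordinate contributes at most $4\nu^2$ to the squared gradient difference. It contributes at most $\nu^2$ to the inner product, because
$$\langle\hat a,-x\rangle\le0,\qquad\langle\hat a,\pm y-x\rangle\le|\hat a||y-x|,$$
and likewise for $\hat b$. Apply Lemma 1 and add $\frac\mu2|\cdot|^2$. ∎

Let $k_0=\lceil1/\beta\rceil$. Then $q^{k_0}\le1/e$ and $\lambda k_0\le1/512$. We next construct an outward spiral that solves (4).

**Lemma 4.** *For $\delta>0$ and $\bar r\in(0,\infty]$, there is a solution of (4) in $\mathbb C$ with $x_0=v_0=\delta/2$ and the following properties. Here $r_k=\min\{|v_k|,\bar r\}$, and $\nu_k$ equals $0$ for $k<k_0$ and $r_k/5$ otherwise.*

*(a) $|v_k|\le|v_{k+1}|\le(1+\lambda)|v_k|$ and $|x_k-v_k|\le|v_k|/100$.*

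*(b) $|v_{k+1}|^2\ge|v_k|^2+\lambda r_k^2/5000$ for $k\ge2k_0$.*

*(c) The data $(x_k,x_{k+1},a_k,b_k)$ satisfy (8) with $\nu=\nu_k$ and $\mu=0$. If $\bar r=\infty$ and $k\ge2k_0$, they do so for all $0\le\mu\le10^{-5}q^2\gamma^2$.*

*Proof.* Put $m_k=\nu_k/2$ and $u_k=v_k/|v_k|$. Starting from $\rho_{-1}=0$, define
$$\rho_k=q\rho_{k-1}+\beta m_k,\qquad\tau_k=q\gamma\rho_k/5,$$
$$b_k=\tau_k\Big(i-\frac{\tau_k}{|v_k|}\Big)u_k,\qquad x_{k+1}=v_k+5\tau_k(i-1)u_k.$$
Let (4) determine $a_k$ and $v_{k+1}$. Then

$$|v_{k+1}|^2=|v_k|^2+2\gamma\tau_k^2+\gamma^2|b_k|^2. \tag{9}$$

So $|v_k|$ and $m_k$ are nondecreasing, and $\rho_{k-1}\le\rho_k\le m_k$. It follows that
$$\tau_k\le\frac{m_k}{80}\le\frac{|v_k|}{800},\qquad|b_k|\le1.01\tau_k,\qquad|u_{k+1}-u_k|\le\frac\gamma{800},$$
$$|x_k-v_k|\le\frac{m_k}{10},\qquad|x_{k+1}-v_k|\le\frac{m_k}{10}.$$
Together with (9) and $\gamma\tau_k^2=\lambda\rho_k^2/25$, this proves (a). In turn, (a) implies

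$$(1-q^{k_0})\,r_{k-k_0}\ge0.6\,r_k\qquad(k\ge k_0). \tag{10}$$

For $k\ge2k_0$ we thus have $\rho_k\ge(1-q^{k_0})m_{k-k_0}\ge r_k/20$, and (9) gives (b).

For $k<k_0$, we have $a_k=b_k=0$ and $x_{k+1}=x_k$, so (c) holds. For $k\ge k_0$, solving (4) gives
$$a_k=m_k(1-i)u_k+\frac1\beta\big[b_{k-1}+q\rho_{k-1}(i-1)(u_{k-1}-u_k)\big].$$
By (3), the second term has modulus at most $0.06m_k$. Hence
$$|a_k|\le1.5m_k,\qquad\langle a_k,x_k\rangle\ge0.94m_k|v_k|-0.15m_k^2\ge9m_k^2.$$
Directly from the definitions,
$$\langle b_k,x_{k+1}\rangle=-\tau_k^2+5\tau_k^2\big(1+\tau_k/|v_k|\big)\ge4\tau_k^2.$$
These inequalities give (8) for $\mu=0$.

In the remaining case of (c), $\tau_k\ge q\gamma|v_k|/100$. Both $z=x_k$ and $z=x_{k+1}$ then satisfy $\mu|z|^2\le\tau_k^2$ and $\mu|z|\le\tau_k/100$. So $|\hat a|\le1.51m_k$, $\langle\hat a,x_k\rangle\ge8m_k^2$, $|\hat b|\le1.02\tau_k$ and $\langle\hat b,x_{k+1}\rangle\ge3\tau_k^2$. Again (8) follows. ∎

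The shared motion is produced by a regression loss. Set $\epsilon_k=25r_k/\gamma$. Given unit regressors $\phi_k$ and a starting point $t_0=o_0$, define
$$t_{k+1}=q\big(t_k-\tfrac\alpha4\epsilon_k\phi_k\big)+\beta o_k,\qquad\sigma_k=\langle\phi_k,t_k-t_{k+1}\rangle,$$
$$o_{k+1}=o_k-\tfrac\gamma4(\epsilon_k-\sigma_k)\phi_k.$$

**Lemma 5.** *We have $|t_k-o_k|\le\epsilon_k/12$ and $|t_k-t_{k+1}|\le0.4\gamma\epsilon_k$. If $|\phi_{j+1}-\phi_j|\le\gamma/10$ for all $j<k$, then any two of $0,\epsilon_k,\epsilon_k-\sigma_k$ are at least $10\nu_k$ apart.*

*Proof.* Let $n_k=t_k-o_k$. As in (6),
$$t_k-t_{k+1}=\beta n_k+\tfrac{q\alpha}4\epsilon_k\phi_k,\qquad n_{k+1}=qn_k+d_k\phi_k,$$
where $d_k=\frac\gamma4[(1-q\beta)\epsilon_k-\sigma_k]$.

Suppose $\beta|n_k|\le\gamma\epsilon_k/3$. Then $|t_k-t_{k+1}|\le0.4\gamma\epsilon_k\le\epsilon_k/10$, so $0.16\gamma\epsilon_k\le d_k\le0.28\gamma\epsilon_k$. Hence $\beta|n_{k+1}|\le\gamma\epsilon_k/3\le\gamma\epsilon_{k+1}/3$. Induction proves the first two claims.

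Under the hypothesis on the regressors, $p_j=\beta\langle\phi_j,n_j\rangle$ satisfies
$$p_{j+1}\ge qp_j+\beta d_j-\gamma^2\epsilon_j/30\ge qp_j+0.15\beta\gamma\epsilon_j.$$
For $k\ge k_0$, (10) gives $\sigma_k\ge p_k\ge0.09\gamma\epsilon_k\ge2r_k=10\nu_k$. Also $\epsilon_k-\sigma_k\ge0.9\epsilon_k\ge10\nu_k$. For $k<k_0$ there is nothing to prove. ∎

Lemmas 3–5 now provide functions $\Gamma_k$, with $\epsilon=\epsilon_k$ and $\epsilon'=\epsilon_k-\sigma_k$, for which the losses

$$f_k(t,z)=\Gamma_k\big(\epsilon_k+\langle\phi_k,t-t_k\rangle,\ z\big) \tag{11}$$

have the two runs $\theta_k=(t_k,\pm x_k)$, $\vartheta_k=(o_k,\pm v_k)$.

*Proof of the lower bound in Theorem 1.* It suffices to treat $N=4$. Take $\mu=0$, $\bar r=\gamma G/25$ and $t_0\in\mathbb R^2$ with $|t_0|=R/2$. Let $K$ be the first $k$ for which
$$k=T,\qquad\text{or}\qquad\epsilon_k>R/100,\qquad\text{or}\qquad\gamma\sum_{j<k}\epsilon_j^2>R^2/8.$$
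For $k<K$, obtain $\phi_k$ by rotating $t_k/|t_k|$ counterclockwise through the angle $\arccos(\epsilon_k/|t_k|)$. Thus $\langle\phi_k,t_k\rangle=\epsilon_k$.

We check inductively that this is possible. Lemma 5 gives $|\langle\phi_k,o_k\rangle|\le\frac{13}{12}\epsilon_k$, so $|o_{k+1}|^2\ge|o_k|^2-\gamma\epsilon_k^2$. For $k<K$ it follows that $|o_k|^2\ge R^2/8$, $|t_k|\ge R/4$ and $\epsilon_k/|t_k|\le0.04$.

Moreover, $|t_{k+1}-t_k|\le0.016\gamma|t_k|$ and $\epsilon_{k+1}\le(1+\gamma/256)\epsilon_k$. In one step, the direction of $t_k$ therefore changes by at most $0.02\gamma$, and $\epsilon_k/|t_k|$ by at most $0.001\gamma$. So consecutive regressors differ by at most $\gamma/10$.

The losses (11) are then minimized at the origin. Their gradients have norm at most $\epsilon_k\le G$. Use them for $k<K$, and use $f_k=0$ afterwards. By Lemma 4(a),
$$S\ge2|x_T|\ge|v_K|\ge\delta/2.$$
There are four cases.

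- If $\epsilon_K>R/100$, then $|v_K|\ge\gamma R/2500\ge q\gamma^2R/2500$.
- If the sum condition holds, Lemma 4(b) gives $\gamma R^2/5000<\sum_{j<K}r_j^2\le(2k_0+5000/\lambda)|v_K|^2$. Hence $|v_K|\ge q\gamma^2R/5001$.
- If $K=T\le8k_0$, then $|v_K|\ge\delta e^{\lambda T}/3$.
- If $K=T>8k_0$, put $j=\lfloor T/2\rfloor$. When $|v_j|\le\bar r$, Lemma 4(b) gives $|v_T|^2\ge\frac{\delta^2}4(1+\lambda/5000)^{T/8}$. Otherwise it gives $|v_T|^2\ge\lambda\bar r^2T/10^4$.

In each case, $S$ is at least an absolute multiple of one of the three terms of $\mathcal B(c)$, for a small absolute $c$. ∎

**Remark 1.** The proof of the upper bound uses $G$ only for the second term and the common minimizer only for the third. Normalized gradient descent satisfies $|\theta_T-\theta_T'|\le\delta$ without either assumption.

## IV. Smooth and Strongly Convex Loss Functions

Strongly convex losses with a common minimizer drive every run to that minimizer [6]. We now allow the minimizers to differ, as they do under noise or model mismatch.

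### A. Threshold for Contraction

**Theorem 2.**

*(a) If all losses are $\mu$-strongly convex with $\mu\ge200q^2\gamma^2$, then any two runs satisfy $W_{k+1}\le(1-\gamma\mu/30)W_k$.*

*(b) If $0<\mu\le10^{-5}q^2\gamma^2$ and $N\ge3$, then some sequence of $\mu$-strongly convex losses has two runs whose distance tends to infinity exponentially.*

*Proof.* (a) Use the notation of Lemma 2 and put $Z=|y|^2+|e|^2$. From $x-y=\beta e+q\alpha a$ and $|a|\le|x|$ we get $|x|\le\frac{16}{15}(|y|+|e|)$. Therefore
$$|a-b|^2\le(|x|+|y|)^2\le5.41Z,\qquad W\le(|x|+|e|)^2+|e|^2\le6.41Z.$$
Since $\langle b,y\rangle\ge\mu|y|^2$ and $\mu\le1$, inequality (5) gives
$$W_{k+1}-W_k\le-\gamma(\mu-152q^2\gamma^2)Z\le-\gamma\mu W_k/30.$$

(b) Take $t\in\mathbb R$, $\phi_k=1$ and $\bar r=\infty$ in (11), and start both runs at time $2k_0$. By Lemma 4(c), the losses can be taken $\mu$-strongly convex. Parts (a) and (b) of that lemma give exponential growth. For $N>3$, add a decoupled quadratic. ∎

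### B. Periodic Losses

The minimizers in Theorem 2(b) may be unbounded. We therefore turn to a fixed cycle of $P$ strongly convex losses. For such data, normalized gradient descent is a contraction, so it has one periodic run, which attracts all others.

For the HT, call $(\theta_0,\vartheta_0)\mapsto(\theta_P,\vartheta_P)$ the *period map*. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$.

**Theorem 3.** *Fix gains satisfying (3) and an integer $P\ge2$ with $(\beta,P)\ne(\frac12,2)$. Put $N=2n$ if $P=2$, and $N=3n$ otherwise. Let $F$ be a $C^\infty$ vector field on $\mathbb R^n$ that points strictly inward on $\partial\mathbb B$, and let $\varepsilon>0$.*

*There is a $P$-periodic sequence of $C^\infty$, strongly convex, ½-smooth losses on $\mathbb R^N$ whose period map has a forward-invariant, exponentially attracting $n$-dimensional disc. On this disc it is $C^1$-conjugate to $\Phi^P$, where $\Phi:\mathbb B\to\operatorname{int}\mathbb B$ satisfies*
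$$\Phi(\xi)=\xi+h\widetilde F(\xi),\qquad0<h<\varepsilon,\qquad\|\widetilde F-F\|_{C^1(\mathbb B)}<\varepsilon.$$

Realizing vector fields on invariant manifolds is a method known from parabolic equations [16]. We use the global center manifold theorem [17, §5], with the parameter adjoined as a center variable, in this form:

> Let $M_\eta(u,\xi)$ be $C^\infty$ in $(u,\xi,\eta)$. Suppose $M_0(u,\xi)=(Au,\xi)$, where $A$ has spectral radius below one, and $M_\eta=M_0$ outside a fixed compact set. For small $|\eta|$ there is an invariant graph $u=U(\xi,\eta)$, with $U\in C^3$ and $U(\cdot,0)=0$. In a suitable norm, $u-U(\xi,\eta)$ contracts by a fixed factor at every iteration.

*Proof.* Let $\omega=e^{2\pi i/P}$. Let $\mathbb K=\mathbb R$ if $P=2$, and $\mathbb K=\mathbb C$ otherwise. Write $\theta=(s,z)\in\mathbb K^n\times\mathbb R^n$ and $J(s,z)=(\omega s,z)$. We take $f_k=f\circ J^k$ for a single function $f$.

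In the variables $X=J^k\theta_k$ and $V=J^k\vartheta_k$, the HT is autonomous:

$$Y=q\big(X-\alpha\nabla f(X)\big)+\beta V,\qquad(X,V)\mapsto\big(JY,\ J(V-\gamma\nabla f(Y))\big). \tag{12}$$

Since $J^P=I$, the $P$-th iterate of (12) is the period map.

*Step 1: the loss.* Put $\kappa=1/16$. For small $\eta>0$, let
$$Q(s,z)=\tfrac\kappa2\big(|s+\eta^2z|^2+\eta^4|z|^2\big).$$
Choose a $C^\infty$ function $\chi$ with $\chi'=0$ on $(-\infty,9/2]$, $\chi'=1$ on $[18,\infty)$ and $0\le\chi''\le1/9$. Then $\varrho(\theta)=\chi(|\theta|^2/2)$ is convex and 5-smooth. Its gradient is $0$ for $|\theta|\le3$ and equals $\theta$ for $|\theta|\ge6$.

Choose a $C^\infty$ function $\Psi$, supported in $|\theta|<3$, such that
$$\Psi(s,z)=\langle s,\zeta F(z)\rangle\qquad\text{for }|s|\le1,\ |z|\le2.$$
The constant $\zeta\in\mathbb K$ is fixed in Step 4 and does not depend on $\eta$. Take $p=(p_s,0)$ with $|Jp-p|=9$, and set
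$$f(\theta)=\langle\ell,\theta\rangle+Q(\theta-p)+\kappa\varrho(\theta-p)+\eta\Psi(\theta-Jp),\qquad\ell=(\ell_s,0).$$
On the support of the last term, the third term has Hessian $\kappa I$. Thus $0\prec\nabla^2Q\preceq\nabla^2f\preceq8\kappa I$ for small $\eta$, whatever $\ell$ is.

*Step 2: centering.* For $|x|,|y|<3$,
$$\nabla f(Jp+x)=\ell+w+\nabla Q(x)+\kappa x+\eta\nabla\Psi(x),\qquad\nabla f(p+y)=\ell+\nabla Q(y),$$
where $w=\nabla Q(Jp-p)+\kappa(Jp-p)$. We choose $\ell$ and $V^0$ so that

$$V^0=J(V^0-\gamma\ell),\qquad p=q\big(Jp-\alpha(\ell+w)\big)+\beta V^0. \tag{13}$$

The first equation amounts to $V_s^0=-\gamma\omega\ell_s/(1-\omega)$. The $z$-part of the second determines $V_z^0$. Its $s$-part is then an affine equation in $\ell_s$ with coefficient
$$-\alpha\,\frac{q+\beta\omega}{1-\omega}.$$
This vanishes only when $\beta=\frac12$ and $\omega=-1$, which is excluded. So (13) can be solved.

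Write $X=Jp+x$, $Y=p+y$ and $V=V^0+v$. As long as $|x|,|y|<3$, the map (12) becomes

$$\begin{aligned}y&=q\big(x-\alpha[\nabla Q(x)+\kappa x+\eta\nabla\Psi(x)]\big)+\beta v,\\ M_\eta(x,v)&=\big(Jy,\ J(v-\gamma\nabla Q(y))\big).\end{aligned} \tag{14}$$

*Step 3: the invariant graph.* Use the coordinates
$$\xi=\frac{v_z}{1+q\gamma\kappa},\qquad u=(x_s,\ v_s,\ x_z-\xi).$$
The map $M_0$ fixes $\xi$ and multiplies $x_z-\xi$ by $q(1-\alpha\kappa)$. It acts on $(x_s,v_s)$ by $\omega A_s$, where
$$A_s=\begin{pmatrix}d&\beta\\-\gamma\kappa d&1-\alpha\kappa\end{pmatrix},\qquad d=q(1-2\alpha\kappa).$$
This matrix has determinant $d\in(0,1)$ and trace in $(0,1+d)$. Its eigenvalues therefore lie in the open unit disc.

Multiply $M_\eta-M_0$ by a smooth compactly supported cutoff that equals one near $\{u=0,\ |\xi|\le2\}$. The center manifold theorem then supplies the graph $u=U(\xi,\eta)$.

*Step 4: the reduced map.* On the graph over $|\xi|\le3/2$, Taylor's formula in $\eta$ gives
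$$x_z=\xi+O(\eta),\qquad(x_s,v_s,y_s)=\eta\,(x_1,v_1,y_1)(\xi)+O(\eta^2),$$
with errors measured in $C^1$. By (14), the next value of $\xi$ is

$$\xi^+=\xi-\frac{\gamma\kappa}{1+q\gamma\kappa}\big(\eta^2\operatorname{Re}y_s+2\eta^4y_z\big). \tag{15}$$

In particular $\xi^+=\xi+O(\eta^2)$. The terms of order $\eta$ in the invariance equation are therefore
$$x_1=\omega y_1,\qquad v_1=\omega(v_1-\gamma\kappa y_1),\qquad y_1=dx_1+\beta v_1-q\alpha\zeta F(\xi).$$
Eliminating $x_1$ and $v_1$ gives $\Lambda y_1=-q\alpha\zeta F(\xi)$, where
$$\Lambda=1-\omega d+\frac{\alpha\kappa\omega}{1-\omega}=\frac{\det(I-\omega A_s)}{1-\omega}\ne0.$$
Choose $\zeta=\Lambda/(q\alpha)$. Then $y_1=-F$, and (15) reads
$$\xi^+=\xi+h\big(F(\xi)+O(\eta)\big),\qquad h=\frac{\gamma\kappa\eta^3}{1+q\gamma\kappa}.$$

Since $F$ points inward, this map sends $\mathbb B$ into its interior for small $\eta$. Hence a sufficiently thin tube around the graph over $\mathbb B$ is mapped into its own interior. On this tube the cutoff equals one and $|x|,|y|<3$, so the map there is the true HT. ∎

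**Corollary 1.** *For all gains in (3) with $\beta\ne\frac12$, two alternating $C^\infty$ strongly convex losses can produce*

*(a) arbitrarily many distinct exponentially stable periodic runs, with $N=2$;*

*(b) a compact attractor on which every run has a positive Lyapunov exponent, with $N=6$.*

*For $\beta=\frac12$, the same holds with three losses and $N=3$ or $N=9$, respectively.*

*Proof.* (a) Take $n=1$ and a field $F$ with many zeros of negative derivative. These persist for $\widetilde F$ and are attracting fixed points of $\Phi$.

(b) Take $n=3$, and let $F$ contain a suspended Plykin attractor [18], [19], which is uniformly hyperbolic. For some $t$, the time-$t$ map of $F$ sends a compact neighborhood of the attractor into its interior. There it also strictly preserves a cone field and stretches vectors in the cones by more than 2.

These properties are open in $C^1$. By convergence of Euler's method and of its variational equation, they hold for $\Phi^j$ with $j=P\lfloor t/(Ph)\rfloor$, once $\varepsilon$ is small. Intersect the forward images of the neighborhood under $\Phi^j$. The finitely many images of this set under $\Phi^P$ form the required attractor. ∎

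The exception in Theorem 3 cannot be removed.

**Proposition 1.** *If $\beta=\frac12$ and two strongly convex losses $f_0,f_1$ alternate, then in every run $\theta_k$ converges to the minimizer of $\bar f=(f_0+f_1)/2$.*

*Proof.* Put $\Delta_k=\theta_{k+1}-\theta_k$. Eliminating $\vartheta$ from (2) gives
$$\Delta_k=-\alpha\nabla\bar f(\theta_k)+\tfrac12\Big[\Delta_{k-1}-\alpha\big(\nabla f_{k-1}(\theta_k)-\nabla f_{k-1}(\theta_{k-1})\big)\Big].$$
By (1), the bracket has norm at most $|\Delta_{k-1}|$. Smoothness then gives
$$\bar f(\theta_{k+1})-\bar f(\theta_k)\le\frac{|\Delta_{k-1}|^2-3|\Delta_k|^2}{4\alpha}+\frac{|\Delta_k|^2}2.$$
So $\bar f(\theta_k)+|\Delta_{k-1}|^2/(4\alpha)$ decreases by at least $\frac{1-\alpha}{2\alpha}|\Delta_k|^2$ at each step. Hence $\Delta_k\to0$ and $\nabla\bar f(\theta_k)\to0$. ∎

**Remark 2.** Replacing each $f_k$ by $r^2f_k(\cdot/r)$ rescales all runs by $r$. The minimizers in Corollary 1 may therefore be arbitrarily close together, with the attractor shrinking in proportion.

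## V. The Role of the Extra Gradient

The HT evaluates each loss at two points, and the constructions above exploit the different curvatures there. Suppose $\nabla f_k(\theta_k)$ in (2) is replaced by the stored gradient $\nabla f_{k-1}(\theta_k)$. With $g_k=\nabla f_k(\theta_{k+1})$, this gives

$$\theta_{k+1}=q\bar\theta_k+\beta\vartheta_k,\qquad\bar\theta_{k+1}=\theta_{k+1}-\alpha g_k,\qquad\vartheta_{k+1}=\vartheta_k-\gamma g_k. \tag{16}$$

This is Nesterov's recursion on the normalized losses, and it coincides with (2) for a constant loss. Its small-gain stability is of the known type [9], [12], and we record the calculation only for comparison.

Let $\bar e$ be the difference of $\bar\theta_k-\vartheta_k$ between two runs. Then $y=v+q\bar e$ and $\bar e_{k+1}=q(\bar e+\gamma b)$. So the increment of $|v|^2+|\bar e|^2$ equals
$$-2\gamma\langle b,y\rangle+\gamma^2\Big(1+\frac{2q^2}\beta\Big)|b|^2-(1-q^2)\Big|\bar e-\frac{q\gamma}\beta b\Big|^2.$$
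By (1) and (3), this is nonpositive. Thus (16) is nonexpansive for every sequence of losses, and in particular the HT is nonexpansive for a constant loss. The growth in Theorem 1 needs non-quadratic losses, time variation and the extra gradient together.

## VI. Summary

The Lyapunov stability of the HT extends from linear regression to general convex losses, but its incremental stability does not, for any admissible gains. Nearby runs can separate at an exponential rate of order $(1-\beta)^2\gamma^3$. Strong convexity of order $(1-\beta)^2\gamma^2$ is necessary and sufficient to guarantee contraction, and two or three weakly curved losses can produce chaos. We have not optimized the constants or dimensions. Whether the same effects occur under independent random sampling of the losses remains open.
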